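# Nearest Neighbors with k = N/2 Measure the Energy Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-nearest-neighbor statistics in which $k$ is half the number of samples, so that the underlying density estimate does not converge to the density. Pérez-Cruz found experimentally that such statistics can match the maximum mean discrepancy test and the Hilbert-Schmidt independence criterion. We obtain two results. First, we construct a statistic from the neighbors at this single value of $k$ and prove that it equals the energy distance, which is a maximum mean discrepancy, up to a factor $Cd$. The inequality is deterministic, it holds for every set of $N=2k-1$ points in $\mathbb R^d$, and $C$ is an absolute constant. The order in $d$ of the lower bound is sharp, and the inequality fails for every other proportion $k/N$. Second, we show that the resulting two-sample and independence tests are consistent against all alternatives with finite means, and that the two-sample test attains the parametric rate. In contrast, the test based on the divergence estimate with the same proportion of neighbors can have power tending to zero.

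## 1 Introduction

Nearest-neighbor statistics and kernel statistics are two standard tools for comparing multivariate samples. The first family includes the tests of Schilling [17] and Henze [10] and the $k$-nearest-neighbor ($k$-nn) estimates of divergence and mutual information. The second includes the maximum mean discrepancy (MMD) [6] and the Hilbert-Schmidt independence criterion (HSIC) [7]. The energy distance [2, 19] and the distance covariance [20] are instances of MMD and HSIC [18].

Pérez-Cruz [15] reported a link between the two families. With $k$ equal to half the sample size, the $k$-nn estimates of divergence and mutual information miss their targets, yet in his experiments they were competitive with MMD and HSIC as test statistics. He recommended this choice of $k$ for testing, without a theoretical guarantee.

The consistency theory of nearest-neighbor tests does not cover this choice, because it needs shrinking neighborhoods. Consistency is known for fixed $k$ [10, 17] and for $k=o(N)$ [1, 13], and detection thresholds in parametric families are known for $k=o(N^{1/4})$ [13]. Bhattacharya [3] shows that the usual fixed-$k$ test has no asymptotic power against $N^{-1/2}$ alternatives, while a rapidly growing $k$ can detect some of them. The tests in [8, 9] use large neighborhoods, but they aggregate over all sizes, including the smallest. We know of no earlier nearest-neighbor test that uses a single $k$ proportional to $N$ and is consistent against general alternatives.

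Our first contribution is a finite-sample link between the two families. Our statistic $T_k$ compares the displacement vectors of the two samples inside each $k$-nn ball. For $N=2k-1$ we prove that

$$\frac{\mathcal E}{Cd}\;\le\;T_k\;\le\;Cd\,\mathcal E,$$

where $\mathcal E$ is the energy distance between the samples. There is no condition on the points. Every ball involved holds half of the data, and still the statistic resolves differences at arbitrarily fine scales.

Our second contribution is the testing theory that follows, for the two-sample problem and for independence. A change of statistic is unavoidable, since we also show that the two-sample test recommended in [15] is inconsistent.

Several ingredients come from earlier work. Sums of displacement vectors over $k$-nn balls appear in the mean-shift estimate [5]. It is classical that integrals over balls satisfy wave equations [11], and our function $h$ is, up to normalization, the wave on the space of spheres studied in [4]. The translation invariance of our weight $G$ is the one behind Brown-Resnick processes [12]. Lemma 3 uses Maurey's proof of Gaussian concentration [14].

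Section 2 proves the inequality and Section 3 derives the tests. Section 4 gives examples that delimit the results, and Section 5 concludes.

## 2 Estimation of the Energy Distance

Let $y_1,\dots,y_N\in\mathbb R^d$ carry real weights $u_i$ with $\sum_iu_i=0$. For two samples of sizes $n$ and $m$, the points are the pooled sample and the weights are $1/n$ and $-1/m$. The energy distance is

$$\mathcal E=\mathcal E(u)=-\sum_{i,j}u_iu_j|y_i-y_j|.$$

Let $z(x)$ be the $k$-th nearest of the points to $x$, counted with multiplicity, and let $r_k(x)=|x-z(x)|$. The location $z(x)$ is unique for almost every $x$. We define

$$S(x)=\sum_{i:\,|y_i-x|<r_k(x)}u_i\,(y_i-z(x)),\qquad T_k(u)=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d-1)/2}}\int_{\mathbb R^d}\frac{|S(x)|^2}{r_k(x)^{d+1}}\,dx. \tag{1}$$

The weight $r_k^{-d-1}$ is proportional to the $k$-nn density estimate raised to the power $1+1/d$.

The integrand is $O(\sum_i|x-y_i|^{1-d})$, and it is $O(|x|^{-d-1})$ at infinity. It converges almost everywhere when the points converge. Hence $T_k$ is finite and, by uniform integrability, continuous in the points. We may therefore assume in the proofs that the points are distinct.

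Until Section 4 we take $2\le k\le(N+1)/2$. The letter $C$ denotes absolute constants, and $\mathbb E_b$ is expectation over a standard Gaussian $b\in\mathbb R^d$.

We need the half-space representation of the energy distance [2]. Put $\mu(a,b)=\sum_iu_i\mathbf 1\{a+b\cdot y_i>0\}$. Then

$$\mathbb E_b\int_{\mathbb R}\mu(a,b)^2\,da=-\frac12\sum_{i,j}u_iu_j\,\mathbb E_b|b\cdot(y_i-y_j)|=\frac{\mathcal E}{\sqrt{2\pi}}. \tag{2}$$

Let $E_0$ be the part of (2) that comes from half-spaces containing at least $k$ points. A half-space and its complement give the same $\mu^2$, and at least one of them contains $k$ points. Therefore

$$\mathcal E\le\sqrt{8\pi}\,E_0\le2\mathcal E. \tag{3}$$

We describe a ball by a vector $\ell=(a,b,c)\in\mathbb R\times\mathbb R^d\times(0,\infty)$, and we write

$$\ell(y)=a+b\cdot y-c|y|^2,\qquad \ell_i=\ell(y_i),\qquad q=|b|^2+4ac,\qquad G=(2\pi)^{-d/2}e^{-q/2}.$$

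The set $\{y:\ell(y)\ge0\}$ has center $x=b/(2c)$ and radius $\sqrt q/(2c)$, and it tends to a half-space as $c\to0$. Moving the origin to a point $o$ replaces $(a,b,c)$ by $(\ell(o),b-2co,c)$. This preserves $G$, each $\ell_i$, and $db\,dc$.

Let $A(b,c)$ be the $k$-th smallest of the numbers $c|y_i|^2-b\cdot y_i$, so that $A=c|z|^2-b\cdot z$ with $z=z(x)$. The $k$-nn balls form the surface $\Sigma=\{a=A\}$, and the larger balls form $\Omega=\{a>A\}$. Integrals over $\Sigma$ are taken with respect to $db\,dc$. The gradient in $b$ of the restriction of a function $F$ to $\Sigma$ is

$$\tilde\nabla F=\nabla_bF-zF_a.$$

With $\beta=b-2cz$, we have $\tilde\nabla G=-\beta G$ and $|\beta|^2=q$ on $\Sigma$.

For a function $\phi(\tau)$ of one real variable, put

$$[\phi]=c^{-1}\sum_iu_i\,\phi(c\,\ell_i).$$

Note that $[1]=0$. The function $h=[\tau^+]=\sum_iu_i\ell_i^+$ satisfies $\tilde\nabla h=S(x)$. Substituting $b=2cx$ and $q=4c^2r_k(x)^2$ and integrating over $c$ gives

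$$T_k=\sqrt{8\pi}\int_\Sigma G\,|\tilde\nabla h|^2. \tag{4}$$

We pair $h$ with a function $H$ built from the points outside the ball. For a constant $\kappa$ to be chosen later, let

$$H=[B]-\kappa,\qquad B(\tau)=\int_0^2\frac{(1-e^{s\tau})^+}{s}\,\nu(ds),\qquad \nu(ds)=\frac{ds}{\pi\sqrt{s(2-s)}}.$$

Since $\nu$ is a probability measure, $0\le B(\tau)\le\tau^-$, $|B'|\le1$ and $B'(0-)=-1$. For $\tau<0$, integration by parts gives

$$\tau B''-2\tau B'=\frac1\pi\int_0^2\sqrt{\frac{2-s}{s}}\;\partial_s(e^{s\tau}-1)\,ds=-B. \tag{5}$$

Three lemmas precede the theorem. The first recovers $E_0$ exactly from the $k$-nn balls.

**Lemma 1.** *For every $\kappa$,*

$$\int_\Sigma G\,\tilde\nabla h\cdot(\tilde\nabla H-\beta H)=E_0, \tag{6}$$

*and for both $F=h$ and $F=H$,*

$$\int_\Sigma G\left(|\tilde\nabla F|^2+|\tilde\nabla F-\beta F|^2\right)\le2E_0+(d+4)\int_\Sigma GF^2. \tag{7}$$

*Proof.* Let $\Box=\partial_a\partial_c+\Delta_b$ and $\mathcal R=a\partial_a+b\cdot\nabla_b+c\partial_c$. The hyperplanes $\ell_i=0$ divide $\{c>0\}$ into finitely many polyhedral cones, which we call cells. Up to boundaries, $\Omega$ is a union of cells and $\Sigma$ is a union of their faces. The functions $h$ and $H$ are continuous, and they are smooth on each cell up to its faces. Inside a cell, differentiation and (5) give

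$$\Box h=0,\qquad \mathcal Rh=h,\qquad \Box H=\mathcal RH.$$

We also have, for any smooth $F$,

$$\Box(G^\theta F)=G^\theta\left(\Box F-2\theta\,\mathcal RF+(\theta^2q-\theta(d+2))F\right). \tag{8}$$

Because the points are distinct and $k\ge2$, the ratio $r_k(x)/(1+|x|)$ is bounded below. Hence for some $\delta_0>0$,

$$G\le e^{-\delta_0(|b|^2+c^2)-2c(a-A)}\quad\text{on }\Omega. \tag{9}$$

On $\{c>\varepsilon\}$ all other factors below grow at most polynomially, so no boundary terms arise at infinity.

For $F$ and $U$ that are continuous and smooth on each cell, consider the vector field

$$J=\left(-\nabla_bF\cdot\nabla_bU,\;\;F_a\nabla_bU+U_a\nabla_bF,\;\;F_aU_a\right).$$

Its divergence is $F_a\Box U+U_a\Box F$. Its product with the normal $(1,y_i,-|y_i|^2)$ of the hyperplane $\ell_i=0$ is

$$-(\nabla_bF-y_iF_a)\cdot(\nabla_bU-y_iU_a).$$

This involves only tangential derivatives, so the fluxes across interior faces cancel. Let $\Omega_\varepsilon$ and $\Sigma_\varepsilon$ be the parts where $c>\varepsilon$, and let $\Gamma_\varepsilon=\Omega\cap\{c=\varepsilon\}$, with measure $da\,db$. The divergence theorem gives

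$$\int_{\Sigma_\varepsilon}\tilde\nabla F\cdot\tilde\nabla U=\int_{\Gamma_\varepsilon}F_aU_a+\int_{\Omega_\varepsilon}(F_a\Box U+U_a\Box F). \tag{10}$$

We next find the limits on $\Gamma_\varepsilon$. Let $F$ be $h$ or $H$. On $\Omega\cap\{c\le1\}$, some $\ell_j$ is positive and all differences $\ell_i-\ell_j$ are $O(1+|b|)$. It follows that $F=O(1+|b|)$ there. The derivative $F_a$ is bounded, it vanishes unless $|a|=O(1+|b|)$, and it tends to $\mu(a,b)$ almost everywhere as $c\to0$. For $H$, the last claim uses $B'(0-)=-1$ and $\sum_iu_i=0$. By (9), $\int_{\Gamma_\varepsilon}Gc^2F^2=O(\varepsilon)$. Dominated convergence now yields

$$\int_{\Gamma_\varepsilon}G\,(F_a-cF)^2\to E_0,\qquad \int_{\Gamma_\varepsilon}G\,h_a(H_a-cH)\to E_0. \tag{11}$$

To prove (6), apply (10) to $h$ and $GH$. By (8), $\Box(GH)=-\operatorname{div}(GH\,\ell)$. The radial field $\ell$ is tangent to every face, and $h_a$ is constant on each cell. The integral over $\Omega_\varepsilon$ therefore equals $\int_{\Gamma_\varepsilon}c\,h_aGH$. Since $(GH)_a=G(H_a-2cH)$, the right side of (10) is the second integral in (11). Letting $\varepsilon\to0$ gives (6).

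To prove (7), put $\psi=G^{1/2}F$. By (8), $\Box\psi=W\psi$, where $W=q/4-(d+4)/2$ for $F=h$ and $W=q/4-(d+2)/2$ for $F=H$. In both cases $W_a=c$. Apply (10) with both functions equal to $\psi$, and integrate $W\partial_a(\psi^2)$ by parts in $a$:

$$\int_{\Sigma_\varepsilon}\left(|\tilde\nabla\psi|^2+W\psi^2\right)=\int_{\Gamma_\varepsilon}G\,(F_a-cF)^2-\int_{\Omega_\varepsilon}c\,\psi^2.$$

Drop the last term and let $\varepsilon\to0$. Since $\tilde\nabla\psi=G^{1/2}(\tilde\nabla F-\beta F/2)$, the integrand on the left of (7) equals $2|\tilde\nabla\psi|^2+q\psi^2/2$, and (7) follows. $\square$

It remains to bound $\int_\Sigma GF^2$ without any information on the shape of $\Sigma$. With the origin at $y_j$, define the seminorm

$$\|F\|_j^2=\int_0^\infty\mathbb E_b\sup_{a\ge0}\,e^{-2ac}|F(a,b,c)|^2\,dc.$$

In these coordinates $\ell_j=a$, and $G$ is the Gaussian density of $b$ times $e^{-2ac}$. Hence

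$$\int_\Sigma G\,\mathbf 1\{\ell_j\ge0\}\,F^2\le\|F\|_j^2. \tag{12}$$

**Lemma 2.** *Let $f(y)=\sqrt{2/\pi}\sum_iu_i|y_i-y|$. For every $j$,*

$$\|h\|_j^2\le C\mathcal E,\qquad \|[B]-f(y_j)\|_j^2\le C\mathcal E.$$

*Proof.* Take $y_j=0$ and omit the subscript. Put $M(t)=\sum_{i,l}u_iu_le^{-t|y_i-y_l|^2}$. Since $\int_0^\infty(1-e^{-tc^2})c^{-2}dc=\sqrt{\pi t}$, we have

$$\int_0^\infty M(\sigma c^2)\,c^{-2}\,dc=\sqrt{\pi\sigma}\;\mathcal E\qquad(\sigma>0). \tag{13}$$

Let $\zeta=1+\mathrm i\lambda$ with $\lambda$ real. Then $e^{-2ac}|[e^{\zeta\tau}]|^2$ does not depend on $a$. Because $\zeta^2/2-\zeta=-|\zeta|^2/2$, its Gaussian mean is $c^{-2}M(|\zeta|^2c^2/2)$. Thus $\|[e^{\zeta\tau}]\|^2\le C|\zeta|\mathcal E$.

For $s\in[0,2]$, $s\ne1$, define

$$I_s(\tau)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\zeta\tau}}{\zeta(\zeta-s)}\,d\lambda.$$

Minkowski's inequality gives

$$\|[I_s]\|\le C\sqrt{\mathcal E}\int_{\mathbb R}\frac{d\lambda}{|\zeta|^{1/2}|\zeta-s|}\le C\sqrt{\mathcal E}\,\left(1+\big|\log|1-s|\big|\right). \tag{14}$$

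By residues, $I_0=\tau^+$, which proves the claim for $h$. For $s>0$, residues give

$$\frac{(1-e^{s\tau})^+}s=I_s(\tau)+\frac1s-\mathbf 1\{s<1\}\frac{e^{s\tau}}s.$$

The bound (14) is $\nu$-integrable and $[1]=0$. It therefore suffices to prove

$$\left\|\int_0^1[e^{s\tau}]\,\frac{\nu(ds)}s+f(0)\right\|\le C\sqrt{\mathcal E}. \tag{15}$$

For $\sigma>0$ and integers $n\ge0$, put

$$R_\sigma=\frac1c\sum_iu_ie^{-\sigma c^2|y_i|^2},\qquad v_n=\frac{(2\sigma c^2)^n}{c^2\,n!}\,\Big|\sum_iu_ie^{-\sigma c^2|y_i|^2}y_i^{\otimes n}\Big|^2.$$

Then $v_0=R_\sigma^2$ and $\sum_nv_n=c^{-2}M(\sigma c^2)$. By (13),

$$\|R_\sigma\|\le C\sigma^{1/4}\sqrt{\mathcal E}. \tag{16}$$

For $0<s<1$, write $[e^{s\tau}]=e^{sac}Z_s(b,c)$ and take $\sigma=s-s^2/2$. Gaussian integration gives $\mathbb E_bZ_s=R_\sigma$ and

$$\mathbb E_b(Z_s-R_\sigma)^2=\sum_{n\ge1}\left(\frac{s^2}{2\sigma}\right)^nv_n\le s\,c^{-2}M(\sigma c^2).$$

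By convexity, $e^{st}-1\le se^t$ for $t\ge0$. Hence

$$\sup_{a\ge0}e^{-ac}\,|e^{sac}Z_s-R_\sigma|\le|Z_s-R_\sigma|+s|R_\sigma|,$$

and so $\|[e^{s\tau}]-R_\sigma\|\le Cs^{3/4}\sqrt{\mathcal E}$. On $(0,1)$ we have $s^{-1}\nu(ds)\le Cs^{-3/2}ds$. Replacing $[e^{s\tau}]$ by $R_\sigma$ in (15) therefore costs at most $C\sqrt{\mathcal E}$.

Finally,

$$\frac{\nu(ds)}s=\frac{d\sigma+(s/2)\,ds}{\sqrt2\,\pi\,\sigma^{3/2}},\qquad f(0)=-\frac1{\sqrt2\,\pi}\int_0^\infty\frac{R_\sigma}{\sigma^{3/2}}\,d\sigma,$$

where the second identity uses $\int_0^\infty(1-e^{-\sigma t})\sigma^{-3/2}d\sigma=2\sqrt{\pi t}$. After the replacement, the function in (15) is

$$\frac1{\sqrt2\,\pi}\left(\int_0^1\frac{R_{\sigma(s)}}{\sigma(s)^{3/2}}\,\frac s2\,ds-\int_{1/2}^\infty\frac{R_\sigma}{\sigma^{3/2}}\,d\sigma\right).$$

By (16), both integrals have seminorm at most $C\sqrt{\mathcal E}$. $\square$

Lemma 2 subtracts a different constant for each $j$, while $H$ has only one. The cost of a common choice is measured by

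$$\Lambda=\min_i\frac1N\sum_jw_j\,|y_j-y_i|,\qquad w_j=\int_\Sigma G\,\mathbf 1\{\ell_j\ge0\}.$$

Let $\bar L$ be the mean of $|y_i-y_j|$ over pairs $i\ne j$, and let $r_*=\min_jr_{\lceil k/2\rceil}(y_j)$. We use the following identity for a standard normal $g$, obtained by completing the square:

$$\int_0^\infty\mathbb E\,e^{-2t(t+g)^+}dt=\int_0^\infty2\,\mathbb P(g>t)\,dt=\sqrt{2/\pi}. \tag{17}$$

**Lemma 3.** *If $N=2k-1$, then $\Lambda\le8$. For any $2\le k\le(N+1)/2$ with $r_*>0$, we have $\Lambda\le2N\bar L/(kr_*)$.*

*Proof.* Let $A_j$ denote $A$ with the origin at $y_j$, so that

$$w_j=\int_0^\infty\mathbb E_b\left[\mathbf 1\{A_j\ge0\}\,e^{-2cA_j}\right]dc.$$

Suppose $N=2k-1$. Fix $i\ne j$, and put $L=|y_i-y_j|$ and $c_0=2/L$. Any two sets of $k$ indices intersect, so for each $b$ there is an index $l$ with

$$A_i(b,c_0)\ge c_0|y_l-y_i|^2-b\cdot(y_l-y_i),\qquad A_j(-b,c_0)\ge c_0|y_l-y_j|^2+b\cdot(y_l-y_j).$$

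The sum is at least $c_0L^2/2+b\cdot(y_i-y_j)$, which has mean $L$. Exchanging $i$ and $j$ if necessary, we get $\mathbb E_bA_j(b,c_0)\ge L/2$.

For $c\ge2c_0$ and any vector $v$,

$$c_0|v|^2-b'\cdot v\le c|v|^2-b\cdot v+\frac{|b-b'|^2}{2c}.$$

Taking $k$-th smallest values gives $A_j(b',c_0)\le A_j(b,c)+|b-b'|^2/(2c)$. Consequently the functions

$$g_0(b)=e^{-|b|^2/2},\qquad g_1(b)=e^{-cA_j(b,c)/2}g_0(b),\qquad g_2(b)=e^{cA_j(b,c_0)/2}g_0(b)$$

satisfy $g_1(b)g_2(b')\le g_0(\frac{b+b'}2)^2$ for all $b,b'$. Under this condition, the Prékopa-Leindler inequality [16] states that $\int g_1\int g_2\le(\int g_0)^2$. Together with Jensen's inequality, it yields

$$\mathbb E_be^{-cA_j(b,c)/2}\le\left(\mathbb E_be^{cA_j(b,c_0)/2}\right)^{-1}\le e^{-cL/4}.$$

Thus $w_j\le2c_0+\int_0^\infty e^{-cL/4}dc=8/L$. We have shown that $\min(w_i,w_j)\,|y_i-y_j|\le8$ for all pairs. Choosing $i$ with the largest $w_i$ gives $\Lambda\le8$.

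For general $k$, take $y_j=0$. At least $k$ indices satisfy $c|y_l|^2-b\cdot y_l\le A_j$, and at least $k/2$ of them have $|y_l|\ge r_*$. So

$$\mathbf 1\{A_j\ge0\}\,e^{-2cA_j}\le\frac2k\sum_{l:\,|y_l|\ge r_*}e^{-2c\,(c|y_l|^2-b\cdot y_l)^+}.$$

By (17), $w_j\le2N/(kr_*)$, and the bound on $\Lambda$ follows. $\square$

We can now compare the nearest-neighbor statistic with the energy distance.

**Theorem 1.** *There is an absolute constant $C$ with the following properties, for every $d$, all $y_1,\dots,y_N\in\mathbb R^d$ and all weights that sum to zero. If $N=2k-1\ge3$, then*

$$\frac{\mathcal E(u)}{Cd}\le T_k(u)\le Cd\;\mathcal E(u). \tag{18}$$

*If $2\le k\le(N+1)/2$ and $r_*>0$, then*

$$\frac{(k/N)^2}{1+\bar L/r_*}\cdot\frac{\mathcal E(u)}{Cd}\le T_k(u)\le Cd\,\frac Nk\,\mathcal E(u). \tag{19}$$

*Proof.* Let $i$ attain the minimum in $\Lambda$, and set $\kappa=f(y_i)$. By (2), $\mathcal E$ is a positive semidefinite form on weights that sum to zero. The Cauchy-Schwarz inequality for this form gives

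$$|f(y_j)-f(y_i)|^2\le2|y_j-y_i|\,\mathcal E.$$

At each point of $\Sigma$, at least $k$ of the $\ell_j$ are nonnegative. By (12) and Lemma 2,

$$\int_\Sigma Gh^2\le\frac1k\sum_j\|h\|_j^2\le C\frac Nk\,\mathcal E,$$

$$\int_\Sigma GH^2\le\frac2k\sum_j\left(\|[B]-f(y_j)\|_j^2+w_j|f(y_j)-f(y_i)|^2\right)\le C\frac Nk(1+\Lambda)\,\mathcal E.$$

The first estimate, with (3), (4) and (7), proves the upper bounds. For the lower bounds, apply the Cauchy-Schwarz inequality to (6), and then use (7) and the second estimate:

$$\frac{\mathcal E^2}{8\pi}\le E_0^2\le\int_\Sigma G|\tilde\nabla h|^2\int_\Sigma G|\tilde\nabla H-\beta H|^2\le Cd\,\frac Nk(1+\Lambda)\,T_k\,\mathcal E.$$

Lemma 3 completes the proof. $\square$

## 3 Two-Sample and Independence Testing

By (1), $T_k(u)=u^\top Ku$, where $K$ is the positive semidefinite matrix

$$K_{ij}=\sqrt{8\pi}\int_\Sigma G\,\mathbf 1\{\ell_i>0,\ \ell_j>0\}\,(y_i-z)\cdot(y_j-z).$$

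This matrix depends only on the pooled points. Theorem 1 bounds the signal from below. The next lemma bounds the noise with no further loss in $d$.

**Lemma 4.** *For $2\le k\le(N+1)/2$, we have $\operatorname{tr}K\le8(N-1)\bar L$.*

*Proof.* Put the origin at $y_i$. Then $\partial_cA=|z|^2$, so

$$K_{ii}=\sqrt{8\pi}\;\mathbb E_b\int_0^\infty\mathbf 1\{A>0\}\,e^{-2cA}\,\partial_cA\;dc.$$

At least $N-k+1\ge N/2$ indices satisfy $c|y_l|^2-b\cdot y_l\ge A$. When $A>0$, each of them has $l\ne i$ and $c\ge(A+b\cdot y_l)^+/|y_l|^2$. Therefore

$$e^{-2cA}\le\frac2N\sum_{l\ne i}\exp\left(-\frac{2A\,(A+b\cdot y_l)^+}{|y_l|^2}\right).$$

Change variables to $a=A(b,c)$, which is nondecreasing in $c$, and apply (17). This gives $K_{ii}\le\frac8N\sum_l|y_l-y_i|$. Summing over $i$ proves the claim. $\square$

Consider independent i.i.d. samples of sizes $n$ and $m$ from $P$ and $Q$, with $N=n+m$ and weights $1/n$ and $-1/m$. Let $\hat p$ be the fraction of permutations $\pi$ of the weights for which $T_k(u_\pi)\ge T_k(u)$. By exchangeability, rejecting when $\hat p\le\alpha$ is a test of level $\alpha$.

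For independent $X,X'\sim P$ and $Y,Y'\sim Q$ with finite means, the population energy distance is

$$\mathcal E(P,Q)=2\,\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|.$$

It is positive whenever $P\ne Q$ [2, 19]. Let $\Delta$ be the largest of the three expectations. If $N$ is even, we discard one observation before applying the next theorem.

**Theorem 2.** *Let $N=2k-1\ge3$, and let $P\ne Q$ have finite means. For $\alpha,\delta\in(0,1)$, the test rejects with probability at least $1-\delta$ whenever*

$$\mathcal E(P,Q)\ge\frac{Cd\,\Delta}{\alpha\delta}\left(\frac1n+\frac1m\right). \tag{20}$$

*In particular, it is consistent against every such pair.*

*Proof.* Put $\eta=|u|^2=1/n+1/m$, and let $\Pi$ be the orthogonal projection onto the vectors that sum to zero. For a uniform permutation, $\mathbb E_\pi u_\pi u_\pi^\top=\eta\,\Pi/(N-1)$. By Lemma 4, $\mathbb E_\pi T_k(u_\pi)\le8\eta\bar L$. When $\mathcal E(u)>0$, Markov's inequality and (18) give

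$$\hat p\le\frac{8\eta\bar L}{T_k(u)}\le\frac{Cd\,\eta\,\bar L}{\mathcal E(u)}. \tag{21}$$

The map $\varphi(y)=(2\pi)^{1/4}(\mathbf 1\{a+b\cdot y>0\}-\mathbf 1\{a>0\})$ takes values in the $L^2$ space of (2) and satisfies $\|\varphi(y)-\varphi(y')\|^2=2|y-y'|$. Hence $\sqrt{\mathcal E(u)}$ is the distance between the two sample means of $\varphi$, and $\sqrt{\mathcal E(P,Q)}$ is the distance between their expectations. It follows that

$$\mathbb E\left(\sqrt{\mathcal E(u)}-\sqrt{\mathcal E(P,Q)}\right)^2\le\frac{\mathbb E|X-X'|}n+\frac{\mathbb E|Y-Y'|}m\le\eta\Delta.$$

Also $\mathbb E\bar L\le\Delta$. With probability at least $1-\delta$, the squared difference is at most $2\eta\Delta/\delta$ and $\bar L\le2\Delta/\delta$. If the constant in (20) is large enough, then on this event $\mathcal E(u)\ge\mathcal E(P,Q)/4$, and (21) gives $\hat p\le\alpha$. $\square$

No test improves on the order of (20) in the sample sizes. Bernoulli laws with parameters $1/2$ and $1/2+t$ have energy distance $2t^2$, and distinguishing them requires $t^2$ of order at least $1/n+1/m$.

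**Corollary 1.** *Let $P\ne Q$ be absolutely continuous with finite means. Let $n,m\to\infty$, with $k\le(N+1)/2$ and $k/N$ bounded away from zero. Then $\hat p=O(1/n+1/m)$ almost surely.*

*Proof.* Small balls have uniformly small mass under $P$ and $Q$, and empirical measures converge uniformly over balls. So $r_*$ is eventually bounded away from zero, almost surely. By the strong law, $\bar L$ is bounded and $\mathcal E(u)\to\mathcal E(P,Q)>0$. Now use (19) in the first inequality of (21). $\square$

The same matrix gives a test of independence. Given $N=2k-1\ge3$ i.i.d. pairs $(X_i,Y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, let $K^X,K^Y$ be the matrices $K$ of the two marginal samples. Let $L^X,L^Y$ be their distance matrices and $\bar L_X,\bar L_Y$ their mean distances. Define

$$\widehat{\mathcal I}=N^{-2}\operatorname{tr}(\Pi K^X\Pi K^Y),\qquad \mathcal V^2=N^{-2}\operatorname{tr}(\Pi L^X\Pi L^Y).$$

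The second quantity is the squared sample distance covariance. If $X$ and $Y$ have finite means, it converges almost surely to a limit that is zero exactly when they are independent [20].

**Theorem 3.** *For every sample,*

$$\frac{\mathcal V^2}{Cd_1d_2}\le\widehat{\mathcal I}\le Cd_1d_2\,\mathcal V^2.$$

*When $\mathcal V^2>0$, the p-value of $\widehat{\mathcal I}$ under permutations of the $Y_i$ is at most $Cd_1d_2\,\bar L_X\bar L_Y/(N\mathcal V^2)$. It is therefore $O(1/N)$ almost surely for every dependent pair with finite means.*

*Proof.* Inequality (18) places $\Pi K^X\Pi$ between $1/(Cd_1)$ and $Cd_1$ times $-\Pi L^X\Pi$ in the positive semidefinite order, and likewise for $Y$. The trace of a product of two positive semidefinite matrices is monotone in each factor, which proves the first claim.

Averaging $\Pi K^Y\Pi$ over permutations gives $\operatorname{tr}(\Pi K^Y)\,\Pi/(N-1)$. By Lemma 4, the permutation mean of $\widehat{\mathcal I}$ is at most $64\bar L_X\bar L_Y/N$. Markov's inequality gives the bound on the p-value, and the strong law gives the last claim. $\square$

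## 4 Examples

We give three examples that can be computed exactly, and then a formula for evaluating $T_k$.

The first example shows that the divergence estimate cannot replace $T_k$. Let $P$ be uniform on $[-1,1]$ and $Q$ uniform on $[-\frac12,\frac12]$, with $m=n$ and $k=n/2$. The estimate of [15] is

$$\widehat D_k=\frac1n\sum_{i=1}^n\log\frac{r^Q(X_i)}{r^P(X_i)}+\log\frac m{n-1},$$

where $r^P$ and $r^Q$ are the $k$-nn distances to the remaining points of each sample. They converge uniformly on $[-1,1]$ to $\max(\frac12,|x|)$ and $\max(\frac14,|x|)$. Since $\int_0^1\log\max(t,x)\,dx=t-1$, we get $\widehat D_k\to-1/4$. After a random relabeling both samples approach $(P+Q)/2$, and the estimate tends to zero in probability. The permutation test that rejects for large $\widehat D_k$ thus has power tending to zero.

The second example shows that the lower bound in (18) has the correct order in $d$. Take the $d$ standard basis vectors, each with weight $1/d$, and $d+1$ copies of the origin, each with weight $-1/(d+1)$. Then $k=d+1$, $z(x)=0$ and $|S(x)|^2=d^{-2}\,\#\{j:x_j>\frac12\}$. Integration gives

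$$T_k=\frac2d,\qquad \mathcal E=2-\sqrt2\left(1-\frac1d\right)>\frac12.$$

The third example shows that no lower bound depending only on $d$, $N$ and $k$ can hold unless $k=\lfloor N/2\rfloor+1$.

- If $k\le N/2$, place the points at two locations, with at least $k$ at each and total weights $1$ and $-1$. Then $S=0$ almost everywhere, while $\mathcal E>0$.
- If $k\ge(N+3)/2$, take distinct collinear points. Every set of $k$ nearest neighbors is a run of consecutive points, so it contains the middle $2k-N\ge3$ points. Choose nonzero weights supported on these with $\sum_iu_i=0$ and $\sum_iu_iy_i=0$. Again $S=0$, while $\mathcal E>0$.

By continuity, the conclusions of the second and third examples persist for points in general position.

Finally, (4) can be evaluated without integrating over $x$. Fix $j$ and $b$, put $t_i=b\cdot(y_i-y_j)/|y_i-y_j|^2$ for $i\ne j$, and sort these numbers as $t_{(1)}\ge t_{(2)}\ge\cdots$. With the origin at $y_j$, the part of $\Sigma$ where $z=y_j$ is given by $a=0$ and $t_{(k)}^+<c<t_{(k-1)}^+$. For distinct points we obtain

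$$T_k=\sqrt{8\pi}\sum_j\mathbb E_b\Big[\big(t_{(k-1)}^+-t_{(k)}^+\big)\Big|\sum_{i:\,t_i\ge t_{(k-1)}}u_i(y_i-y_j)\Big|^2\Big].$$

Each draw of $b$ gives an unbiased estimate of $T_k$ in $O(N^2(d+\log N))$ operations. Our power guarantees concern the exact statistic.

## 5 Conclusions

We have shown that a nearest-neighbor statistic with $k$ equal to half the sample size is equivalent to the energy distance on every data set of odd size, up to a factor linear in the dimension. Its permutation tests are consistent for the two-sample problem and for independence, assuming only finite means. This gives a rigorous form to the proposal in [15] that nonconvergent nearest-neighbor statistics can do the work of MMD and HSIC, although the divergence estimate itself does not have this property.

The proportion one half enters the proof twice. It is small enough that one side of almost every hyperplane contains $k$ points, which gives (3). It is large enough that any two sets of $k$ neighbors intersect, which gives Lemma 3. We do not know whether the factor $d$ is needed in the upper bound of (18) or in the detection threshold (20).

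## References

[1] S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar, and E. S. Roy. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215, 2026.

[2] L. Baringhaus and C. Franz. On a new multivariate two-sample test. *Journal of Multivariate Analysis*, 88:190–206, 2004.

[3] B. B. Bhattacharya. A general asymptotic framework for distribution-free graph-based two-sample tests. *Journal of the Royal Statistical Society B*, 81:575–602, 2019.

[4] J. de Boer, M. P. Heller, R. C. Myers, and Y. Neiman. Holographic de Sitter geometry from entanglement in conformal field theory. *Physical Review Letters*, 116:061602, 2016.

[5] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Information Theory*, 21:32–40, 1975.

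[6] A. Gretton, K. M. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel method for the two-sample-problem. In *Advances in Neural Information Processing Systems 19*, 2007.

[7] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf, and A. Smola. A kernel statistical test of independence. In *Advances in Neural Information Processing Systems 20*, 2008.

[8] P. Hall and N. Tajvidi. Permutation tests for equality of distributions in high-dimensional settings. *Biometrika*, 89:359–374, 2002.

[9] R. Heller, Y. Heller, and M. Gorfine. A consistent multivariate test of association based on ranks of distances. *Biometrika*, 100:503–510, 2013.

[10] N. Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Annals of Statistics*, 16:772–783, 1988.

[11] F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, New York, 1955.

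[12] Z. Kabluchko, M. Schlather, and L. de Haan. Stationary max-stable fields associated to negative definite functions. *Annals of Probability*, 37:2042–2065, 2009.

[13] R. R. Kanekar. Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719, 2025.

[14] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[15] F. Pérez-Cruz. Estimation of information theoretic measures for continuous random variables. In *Advances in Neural Information Processing Systems 21*, 2008.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[17] M. F. Schilling. Multivariate two-sample tests based on nearest neighbors. *Journal of the American Statistical Association*, 81:799–806, 1986.

[18] D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 41:2263–2291, 2013.

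[19] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

[20] G. J. Székely, M. L. Rizzo, and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35:2769–2794, 2007.
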